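# One-Shot Schemes Cannot Match Distributed Joint OMP

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributed joint orthogonal matching pursuit (DJ-OMP) recovers a support shared by many machines, even at signal-to-noise ratios where each machine fails alone. In dimension $d$ it uses at most $d$ machines, logarithmic communication per machine, and several rounds. We prove that the rounds cannot be removed at any fixed polynomial price. For every $a$, there are parameters covered by the DJ-OMP guarantee at which every one-shot scheme needs $d^a$ machines, even with messages of $d^{0.99}$ bits. We also give a matching one-shot scheme. Together, the two bounds show that as the signal weakens, the optimal one-shot exponent climbs through the odd integers.

## 1 INTRODUCTION

Many sensing and learning tasks require finding the few variables that explain a response, from data spread over many machines. We consider $M$ machines connected to a fusion center. Machine $m$ holds a design matrix $\mathbf X^{(m)}\in\mathbb R^{n\times d}$ and a response
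$$\mathbf y^{(m)}=\mathbf X^{(m)}\boldsymbol\theta^{(m)}+\boldsymbol\xi^{(m)},\qquad \boldsymbol\xi^{(m)}\sim\mathcal N(0,\mathbf I_n),\tag{1}$$
with independent noises. The vectors $\boldsymbol\theta^{(m)}$ have a common support $\mathcal S$ of size $K$, which the center must find. This is the joint sparsity model of distributed compressed sensing (Duarte et al., 2005).

Amiraz, Krauthgamer and Nadler (2024, Theorem 4.1 and Remark 4.1) proved that DJ-OMP recovers $\mathcal S$ for deterministic incoherent designs at low signal-to-noise ratios (SNRs). It uses $O(K\log d)$ bits per machine and $K$ synchronized rounds. Many competing schemes are *one-shot*: each machine sends a single message (Lee et al., 2017; Barghi et al., 2021; Fonseca and Nadler, 2023).

There are good reasons to hope that one message is enough. For orthogonal designs, one-shot voting succeeds with essentially the same number of machines as DJ-OMP (Amiraz et al., 2022). Moreover, in the simulations of Amiraz et al. (2024), several one-shot schemes do as well as DJ-OMP or better. Can the guarantee for DJ-OMP be attained in one shot?

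Our main result, Theorem 4.1, shows that it cannot, and Theorem 4.2 shows that the loss it identifies is tight. Let $\mu$ bound the coherence of the designs, let $r$ be the SNR, and let each message have $B$ bits. Informally, for every integer $q\ge1$,
$$(K\mu)^{q+1}\ll\sqrt r\ll(K\mu)^{q}\quad\Longrightarrow\quad\text{the optimal one-shot scheme uses about }(d/B)^{2q+1}\text{ machines.}$$
Every step of this staircase contains parameters at which DJ-OMP needs at most $d$ machines. In our hard instances the vectors $\boldsymbol\theta^{(m)}$ differ only in their signs. If they are equal and bounded, the staircase stops at exponent $2$, see Theorem 4.3.

Section 2 defines the problem, Section 3 describes the schemes, and Section 4 states the results. Section 5 discusses what remains open. The theorems are proved in Appendix A.

**Notation.** The parameters $K,\mu,r,q,\epsilon$ are fixed while $d\to\infty$. Constants, including those in $O(\cdot)$, may depend on them unless called absolute. Logarithms are natural, $[d]=\{1,\dots,d\}$, and $\mathbf x_j$ is the $j$-th column of $\mathbf X$. For discrete distributions, $\mathrm{Hel}^2(P,P')=\sum_x(\sqrt{P(x)}-\sqrt{P'(x)})^2$.

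## 2 PROBLEM SETUP

The coherence of a matrix is $\max_{i\ne j}|\langle\mathbf x_i,\mathbf x_j\rangle|/(\|\mathbf x_i\|\|\mathbf x_j\|)$. An *instance* consists of $M$ designs with coherence at most $\mu$, and $M$ vectors with a common support $\mathcal S$ of size $K$, such that
$$\|\mathbf x_j^{(m)}\|\,|\theta_j^{(m)}|\ \ge\ \theta_{\min}:=\frac{\sqrt{2r\log d}}{1-(2K-1)\mu}\qquad\text{for all }j\in\mathcal S,\ m\in[M].\tag{2}$$
This is the definition of the SNR $r$ in Amiraz et al. (2024), with unit noise level. The parameters $d,K,\mu,r$ are public. Each design is known only to its own machine.

In a *one-shot scheme*, each machine sends $B$ bits that depend on its data and on public or private randomness. The center then outputs a set. Computation is unrestricted. We denote by $M^*(d,B)$ the smallest $M$ for which some one-shot scheme outputs $\mathcal S$ with probability at least $2/3$ on every instance.

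## 3 DISTRIBUTED SCHEMES

An OMP step fits $\mathbf y$ by least squares on the current index set, and proposes the normalized column most correlated with the residual. In each round of DJ-OMP, every machine takes one such step from a shared set. The center adds the most popular proposal and broadcasts it. The broadcast lets machines remove interference from support variables that they could not have found themselves.

In our one-shot scheme the center removes this interference instead. Consider one machine, with columns normalized to unit length and a local estimate $\hat{\boldsymbol\theta}$. Put
$$\mathbf E=\mathbf X^\top\mathbf X-\mathbf I,\qquad \mathbf W=\mathbf X^\top(\mathbf y-\mathbf X\hat{\boldsymbol\theta}).$$
For $j\in V\subseteq[d]$, let $\Delta_{V,j}$ be the determinant of $\mathbf E_{VV}$ after its column $j$ is replaced by $\mathbf W_V$. For a candidate set $U\ni j$, define
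$$\Psi_{U,j}=\sum_{V:\ j\in V\subseteq U,\ |V|\le q+1}\Delta_{V,j}.\tag{3}$$
This is Cramer's rule for the least squares fit of the residual on $U$, expanded as a Fredholm series and truncated. For $q=0$ it equals $W_j$, and for $q=1$ it equals $W_j-\sum_{i\in U}E_{ji}W_i$.

Since signs vary across machines, the center averages $\Psi_{U,j}^2$. Each term of this square involves at most $p=2q+1$ columns, so the average can be estimated from small random sets of columns. In Algorithm 1, $t=\sqrt{2(p+3)\log d}$ and $\pi_a=\prod_{i=0}^{a-1}\frac{b-i}{d-i}$. The constants $A_1$ and $\epsilon_1$ are set in Appendix A.2.

> **Algorithm 1: Sketch-OMP**, with integers $q\ge0$ and $p\le b\le d$
>
> **At each machine $m$:**
> 1. Normalize the columns. Run OMP from the empty set until $\|\mathbf W\|_\infty\le2t$ or $K$ indices are selected. Call the selected set $T_m$.
> 2. Draw $\lceil A_1\log d\rceil$ standard Gaussian vectors. The *signature* of a column is the list of signs of its inner products with them.
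> 3. Draw a uniformly random set $J_m$ of $b$ indices. Send $T_m$ and $J_m$. For each $j\in J_m$, send the signature of column $j$ and a value $\hat W_j$, which is $W_j$ clipped to $[-2t,2t]$ and rounded to a multiple of $\epsilon_1t$.
>
> **At the fusion center:**
>
> 4. Set $\hat E_{jj}=0$ and $\hat E_{ij}=\cos(\pi f_{ij})$, where $f_{ij}$ is the fraction of positions in which two signatures differ. Compute $\hat\Delta^{(m)}_{V,j}$ from $\hat{\mathbf E}$ and $\hat{\mathbf W}$.
> 5. For all $|U|\le2K$ and $j\in U$, with $V,V'$ ranging as in (3), compute
> $$\hat\sigma_{U,j}=\frac1M\sum_m\Big(\theta_{\min}^2\mathbb 1\{j\in T_m\}+\sum_{V,V'}\frac{\mathbb 1\{V\cup V'\subseteq J_m\}}{\pi_{|V\cup V'|}}\hat\Delta^{(m)}_{V,j}\hat\Delta^{(m)}_{V',j}\Big).$$
> Let $\hat S(U)=\{j\in U:\hat\sigma_{U,j}>0.3\,\theta_{\min}^2\}$.
> 6. Return a $K$-set $S$ such that $\hat S(U)=S$ for all $U\supseteq S$ with $|U|\le2K$.

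**Computation and Communication Complexity.** Each machine sends $O(b\log d)$ bits and performs $O(ndK+nb\log d)$ operations. The center examines $O(d^{2K})$ sets, so its work is polynomial only for fixed $K$.

**Related Works.** The stopping rule in Step 1 is of the type analyzed by Cai and Wang (2011). The signatures are the random-hyperplane sketches of Charikar (2002), and Step 5 uses Horvitz–Thompson weighting.

## 4 THEORETICAL RESULTS

**Coherence Condition.** The interference among $K$ columns is measured by $\kappa=K\mu$. We use the mutual incoherence condition $\mu<1/(2K-1)$ with a constant factor to spare.

**Assumption 4.1.** $0<\kappa\le1/8$ and $0<r<1$.

**The DJ-OMP Regime.** Suppose in addition that
$$\mu\le r/100.\tag{4}$$
Then Theorem 4.1 and Remark 4.1 of Amiraz et al. (2024) apply to every instance. Indeed, choosing their parameter $\epsilon$ to be $\sqrt{2\mu}$ makes their SNR threshold satisfy $Q_1\le\frac32(2\mu+\sqrt{2\mu})+o(1)<\sqrt r$. Their result then states that for large $d$, DJ-OMP recovers $\mathcal S$ with probability at least $1-2^{K+1}/d$, using at most
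$$d^{(1-\sqrt r)^2/(1-\mu)^3+o(1)}\le d\tag{5}$$
machines. For any given $\kappa$ and $r$, condition (4) holds once $K$ is large. We use (5) only for comparison, and our three theorems do not depend on it.

### 4.1 The Cost of a Single Round

**Theorem 4.1.** *There is an absolute constant $c>0$ with the following property. Let $q\ge1$ be an integer, $0<\epsilon\le1$ and $K\ge4q$. Suppose Assumption 4.1 holds and*
$$\sqrt r\le(c\epsilon/q^3)^{q+1}\kappa^q.\tag{6}$$
*Then for all sufficiently large $d$ and all $B\ge1$,*
$$M^*(d,B)\ge d^{-\epsilon}(d/B)^{2q+1}.$$
*This holds already for instances with $n=O(\log d)$ whose vectors $\boldsymbol\theta^{(m)}$ differ only in the signs of their entries.*

Adding zero rows extends the bound to every larger $n$. The next theorem gives the matching upper bound.

**Theorem 4.2.** *There is an absolute constant $C$ with the following property. Let $q\ge0$ be an integer. Suppose Assumption 4.1 holds and*
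$$\sqrt r\ge C(q+1)^{-q/2}(8\kappa)^{q+1}.\tag{7}$$
*Then there is a constant $A$ such that for large $d$ and $A\log d\le B\le d$, Sketch-OMP recovers $\mathcal S$ with probability at least $1-4/d$, using $B$ bits per machine and*
$$M=O\big((d\log d/B)^{2q+1}\log d\big).$$

To compare the two bounds, let $\underline\beta$ and $\overline\beta$ be the lower and upper limits of $\log M^*(d,\lceil\log^2d\rceil)/\log d$ as $d\to\infty$.

**Corollary 4.1.**

1. *Fix a non-integer $\alpha>1$. If $\sqrt r=\kappa^\alpha$ and $\kappa\to0$, then $\underline\beta$ and $\overline\beta$ tend to $2\lfloor\alpha\rfloor+1$, uniformly over $K\ge4\alpha$.*
2. *Fix $\kappa\le1/8$. If $r\to0$ and $K\ge4\log(1/r)$, then $\underline\beta$ and $\overline\beta$ are within absolute constant factors of $\Lambda=\log(1/r)/\log\log(1/r)$.*
3. *For every $a$ there are $K,\mu,r$ such that for large $d$, DJ-OMP succeeds with at most $d$ machines, whereas $M^*(d,B)\ge d^a$ for all $B\le d^{0.99}$.*

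*Proof.* For part 1, take $q=\lfloor\alpha\rfloor$. For each $\epsilon$, both (6) and (7) hold when $\kappa$ is small. For part 2, when $r$ is small, (6) holds with $\epsilon=1$ and $q=\lfloor\Lambda/7\rfloor$, and (7) holds with $q=\lceil2\Lambda\rceil$. For part 3, take $\kappa=1/8$, $\epsilon=1$ and $2q+1\ge100(a+1)$. Choose $r$ to satisfy (6), and then $K\ge4q$ to satisfy (4). ∎

The unbounded exponent is caused by the differences among the $\boldsymbol\theta^{(m)}$. Call an instance *homogeneous* if all $\boldsymbol\theta^{(m)}$ equal one vector with entries in $[-\sqrt{\log d},\sqrt{\log d}]$, and all column norms lie in $[1/2,2]$.

**Theorem 4.3.** *Under Assumption 4.1, for homogeneous instances and $A\log d\le B\le d$ with a suitable constant $A$, a one-shot scheme succeeds with $O((d\log d/B)^2\log d)$ machines. If $K\ge4$ and (6) holds with $q=1$, then for large $d$ these instances require $d^{-\epsilon}(d/B)^2$ machines.*

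Thus a single round is costly even when all machines share one vector. Letting the signs vary has no effect on (5), but it removes every fixed polynomial bound for one-shot schemes.

**Comparison with Earlier Bounds.** For fixed sparsity and signal strength, the lower bounds of Shamir (2014) and Braverman et al. (2016) on total communication are at most linear in $d$. Dagan and Shamir (2018) proved superlinear bounds for detecting correlations, but those hold for interactive protocols too. By (5), no bound of that kind is possible under (4).

The closest separation we know is due to Acharya et al. (2022). They showed that interaction saves a logarithmic factor in sparse mean estimation, and up to about $\sqrt d$ under block sparsity. Exponential separations are known for classification problems (Kasiviswanathan et al., 2011; Dagan and Feldman, 2020). Like the latter work, we use two distributions that agree on low-order statistics. The idea of hiding a parity at locations unknown to the sender comes from Boolean hidden matching and hypermatching (Gavinsky et al., 2007; Verbin and Yu, 2011). Our contribution is to encode such a parity in the exact support of an incoherent regression problem, within the regime (4) and with the optimal exponent.

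## 5 DISCUSSION

Our results show that the rounds of DJ-OMP matter in the worst case, although they appear dispensable for orthogonal designs and in simulations. No one-shot method with short messages, whether based on OMP, screening or the debiased Lasso, can have the same guarantee.

The results are asymptotic, and we have not optimized constants. The exponent is determined exactly as $\kappa\to0$, away from the integer steps. For fixed $\kappa$ it is determined up to a constant factor as $r\to0$. Sketch-OMP also uses the noise level and $r$, which DJ-OMP does not need. Finally, we do not show that all $K$ rounds are necessary. It would be interesting to know whether two rounds and $d^{1+o(1)}$ machines suffice under (4).

## A PROOFS

Sections A.1–A.3 prove the three theorems. Sections A.4 and A.5 prove the lemmas stated below.

**Preliminaries.** Let $Q_0,\dots,Q_H$ be probability measures. Consider a variable $Y$ and *cells* $Z_{h,i}$, arranged in *layers* $h\in[H]$, with $i\in[N]$. Under the reference law $Q$, all are independent, with $Y\sim Q_0$ and $Z_{h,i}\sim Q_h$.

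A *pattern* is a positive probability density $L(y,z_1,\dots,z_H)$ relative to $Q_0\otimes\dots\otimes Q_H$, under which $y$ has law $Q_0$. For locations $\mathbf i\in[N]^H$, let $P^L_{\mathbf i}$ have density $L(Y,Z_{1,i_1},\dots,Z_{H,i_H})$ relative to $Q$. We write $\mathrm E_{\mathbf i}$ for the average over $\mathbf i$.

For $T\subseteq[H]$, let $L_T$ be the marginal density of $(y,z_T)$. Let $\lambda_h=L_{[h]}/L_{[h-1]}$ be the conditional density of layer $h$ given its predecessors and $y$. We call $L$ *$D$-bounded* if $1/D\le\lambda_h\le D$ for all $h$. In that case
$$L_T\le D^{|T|}.\tag{8}$$
To see this, bound the factors $\lambda_h$ with $h\in T$ by $D$, and integrate out the others from last to first. Mixtures of $D$-bounded patterns are $D$-bounded, because the inequalities $L_{[h-1]}/D\le L_{[h]}\le DL_{[h-1]}$ are linear.

**Proof outline and lemmas.** The first lemma says that a short message can hardly distinguish two patterns that agree on every set of fewer than $p$ layers.

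**Lemma A.1.** *Let $1\le p\le H$, $2\le D\le N$ and $B\ge1$. Let $L^+,L^-$ be $D$-bounded patterns with $\|L_T^+-L_T^-\|_1\le\delta$ whenever $|T|<p$. Let a message be a function of $(Y,Z)$ with at most $2^B$ values, and let $\Pi^\pm_{\mathbf i}$ be its law under $P_{\mathbf i}^{L^\pm}$. Then, for a constant $C_H$ depending only on $H$,*
$$\mathrm E_{\mathbf i}\,\mathrm{Hel}^2(\Pi^+_{\mathbf i},\Pi^-_{\mathbf i})\le C_H\Big[\delta+D^{3p}\Big(\frac{B+\log N}{N}\Big)^p\Big].$$

The power of $D$ depends on $p$ and not on $H$. This is what allows $K$ to be arbitrarily large in Theorem 4.1, as (4) requires. The second lemma makes Gaussian patterns bounded.

**Lemma A.2.** *Let $k_0\ge2$ and $D_0\ge1$. Suppose a pattern satisfies $\int L_{[h-1]}\lambda_h^{\pm k_0}\le d$ for all $h$ and both signs. Then some $2D_0$-bounded pattern $\tilde L$ satisfies $\|L-\tilde L\|_1\le8HdD_0^{1-k_0}$.*

We apply these lemmas to a design with two hidden chains, each made of $2q-1$ weakly correlated groups of columns. Coefficients propagate inward from both ends of a chain. They add in the middle of one chain and cancel exactly in the middle of the other, and the center must tell which is which. Random signs conceal the answer unless a whole chain and both of its end connections are seen together. Further columns, called *masks*, provide these connections. They also cancel the groups from the response, which prevents a machine from locating even a large group.

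### A.1 Proof of Theorem 4.1

**Parameters.** Put
$$p=2q+1,\quad \ell=2q-1,\quad s=\Big\lfloor\frac K{4q-1}\Big\rfloor,\quad \nu=s\mu\in\Big[\frac\kappa{8q},\kappa\Big],\quad N=\Big\lfloor\frac{d-K}{4qs}\Big\rfloor.$$
For a large absolute constant $C_0$, and then a small absolute constant $c_1$, put
$$k_0=1+\frac{4p(p+1)}\epsilon,\qquad c_0=\frac{c_1}{k_0},\qquad \eta=c_0\nu,\qquad \tau=c_0\sqrt{\log d},$$
$$n_1=\lceil C_0\nu^{-2}\log d\rceil,\qquad n_2=\lceil C_0\mu^{-2}\log d\rceil.$$

**Step 1: The design.** There are $2\ell$ chain layers followed by $2s$ mask layers, so $H=2\ell+2s$. A chain cell is a vector $\mathbf z\in\mathbb R^{n_1}$, and a mask cell is a pair $(\mathbf w,\boldsymbol\omega)\in\mathbb R^{n_1}\times\mathbb R^{n_2}$. The laws $Q_1,\dots,Q_H$ are standard Gaussian.

Assign to each chain cell a fixed unit vector $\mathbf f$, with pairwise inner products at most $\mu/4$ in absolute value. A random choice shows that such vectors exist in dimension $O(\log d)$. The rows of $\mathbf X$ form four blocks. Each chain cell gives a group of $s$ columns, and each mask cell gives one column:
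$$\Big(\frac{\mathbf z}{\sqrt{sn_1}},\ 0,\ \mathbf f\otimes\big(\mathbf e_j-\tfrac1s\mathbf 1\big),\ 0\Big)\ \ (j\in[s]),\qquad\qquad\Big(\frac{\mathbf w}{\sqrt{sn_1}},\ \frac{\boldsymbol\omega}{\sqrt{n_2}},\ 0,\ 0\Big).$$
Here $\mathbf e_j,\mathbf 1\in\mathbb R^s$, so the third blocks of a group sum to zero. This defines $4qsN$ columns. The remaining columns, between $K$ and $K+4qs$ in number, are distinct standard basis vectors in the fourth block. Thus $n=O(\log d)$.

Let $\mathcal G$ be the following event on the cells:

- The Gram matrix of all vectors $\mathbf z/\sqrt{n_1}$ and $\mathbf w/\sqrt{n_1}$ is entrywise within $\nu/4$ of the identity.
- The Gram matrix of all vectors $\boldsymbol\omega/\sqrt{n_2}$ is entrywise within $\mu/4$ of the identity.

On $\mathcal G$, two columns of one group have inner product $(\|\mathbf z\|^2/n_1-1)/s$, of magnitude at most $\mu/4$. Any other two columns have inner product at most $\mu/2$ in magnitude. Squared norms lie in $[1-\mu/4,4]$. Hence the coherence is at most $\mu$, and all column norms lie in $[1/2,2]$.

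**Step 2: The two patterns.** Let $\mathbf A$ be the adjacency matrix of the path $1,\dots,\ell$, and set
$$\boldsymbol\Sigma=\mathbf I-\eta\mathbf A,\qquad\mathbf G=\boldsymbol\Sigma^{-1}=\sum_{a\ge0}\eta^a\mathbf A^a.$$
Counting walks gives $G_{hh'}\ge\eta^{|h-h'|}$ and $G_{hh}\le(1-4\eta^2)^{-1}\le2$.

Fix a hypothesis $\chi\in\{\pm1\}$. We generate the cells at locations $\mathbf i$ independently over rows. In one row of the first block, the two chains take independent values $u,u'\sim\mathcal N(0,\boldsymbol\Sigma)$. Define
$$v=(\mathbf Gu)_1+(\mathbf Gu')_1,\qquad v'=(\mathbf Gu)_\ell-(\mathbf Gu')_\ell.$$
Both have variance $2G_{11}$, and their covariance is $G_{1\ell}-G_{1\ell}=0$. With $\gamma^2=1-2\eta^2G_{11}$ and independent standard normals $g_a$, the *left* and *right* masks take the values
$$w_a=-\eta v+\gamma g_a\quad(1\le a\le s),\qquad w_a=-\chi\eta v'+\gamma g_a\quad(s<a\le2s).$$
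The entries $\omega_a$ of the second block are independent standard normals. All these entries have variance one.

The coefficients are as follows.

- Each selected mask has coefficient $\tau$, as do $K-(4q-1)s$ fixed columns of the fourth block.
- All columns of the selected group at position $h$ of the first chain have coefficient $\tau\eta(G_{1h}+\chi G_{\ell h})$.
- All columns of the selected group at position $h$ of the second chain have coefficient $\tau\eta(G_{1h}-\chi G_{\ell h})$.
- All other coefficients are zero.

In a row of the first block, the chains contribute $s\tau\eta(v+\chi v')/\sqrt{sn_1}$ to the response, and the masks cancel this term. So the response in a row of the first or second block is, respectively,
$$y=\xi+\frac{\tau\gamma}{\sqrt{sn_1}}\sum_ag_a,\qquad y=\xi+\frac\tau{\sqrt{n_2}}\sum_a\omega_a.\tag{9}$$
In the last two blocks the response is independent of the cells. The law of $Y=\mathbf y$ thus depends on neither $\chi$ nor $\mathbf i$, and we take it as $Q_0$. The joint law of $\mathbf y$ and the selected cells is a pattern, which we call $L^{\chi,0}$.

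Finally, draw an independent uniform sign for each chain layer. Multiply both the selected cell and the coefficients of its group by that sign. This leaves $\mathbf y$ unchanged. Call the resulting pattern $L^\chi$.

**Step 3: The instances are valid.** The vector $\mathbf G(\mathbf e_1+\mathbf e_\ell)$ has all entries at least $\eta^{q-1}$. The vector $\mathbf G(\mathbf e_1-\mathbf e_\ell)$ is antisymmetric under reflection of the path, so its middle entry, at position $q$, is zero. For $q>1$, its first $q-1$ entries therefore solve $(\mathbf I-\eta\mathbf A)x=\mathbf e_1$ on the path with $q-1$ vertices. They too are at least $\eta^{q-1}$, and the last $q-1$ entries are their negatives.

So exactly one selected group has zero coefficients, namely the middle group of a chain determined by $\chi$. The support has size $K$. It is determined by $(\mathbf i,\chi)$, and it changes with $\chi$.

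Every nonzero coefficient has magnitude at least $\tau\eta^q$, while $\theta_{\min}\le2\sqrt{r\log d}$. Hence (2) holds on $\mathcal G$ if $\sqrt r\le(c_0/8q)^{q+1}\kappa^q$. Since $k_0\le49q^2/\epsilon$, this follows from (6) with $c=c_1/392$.

Given the signs, the rows in each of the first two blocks are independent and Gaussian. Distinct cells have covariance at most $\eta\le\nu/8$ in magnitude in the first block, as listed in Step 4, and zero in the second. For large $C_0$, Bernstein's inequality for products of Gaussians shows that each Gram entry violates its bound with probability at most $2d^{-4}$. Thus, for large $d$,
$$P_{\mathbf i}^{L^\chi}(\mathcal G)\ge1/2.\tag{10}$$

**Step 4: Small marginals agree.** We claim that
$$L_T^+=L_T^-\qquad\text{whenever }|T|\le2q.\tag{11}$$
Only the first block depends on $\chi$. Before the random signs are applied, each of its rows is a centered Gaussian vector. Its nonzero covariances between distinct variables are:

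| Pair | Covariance |
|---|---|
| neighbors in a chain | $-\eta$ |
| a left mask and $u_1$ or $u_1'$ | $-\eta$ |
| a right mask and $u_\ell$ | $-\chi\eta$ |
| a right mask and $u'_\ell$ | $+\chi\eta$ |
| two masks on the same side | $2\eta^2G_{11}$ |
| $y$ and any mask | $\tau\gamma^2/\sqrt{sn_1}$ |

It suffices to find sign flips of chain layers that turn the marginal for $\chi$ into the marginal for $-\chi$.

If $T$ has no right mask, no flip is needed. If $T$ has no left mask, flip all chain layers. Otherwise $T$ contains at most $2q-2<\ell$ chain layers, so it misses a position in each chain. In each chain, flip all layers after one missing position. Among the variables in $T$, this negates the covariances that contain $\chi$ and changes no others. Averaging over the uniform signs proves (11).

**Step 5: The patterns are nearly bounded.** Under $L^{\chi,0}$, consider an entry of layer $h$, conditioned on $\mathbf y$ and the earlier layers. Its law is $\mathcal N(\varrho x,1-\varrho^2)$, where $x$ is a standard normal determined by the conditioning variables in the same row.

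Conditioning on more variables only reduces a Gaussian conditional variance. This gives the following bounds.

- For a chain entry at position $h$, we have $1-\varrho^2\ge1/G_{hh}\ge1-4\eta^2$, since $y$ is independent of $u,u'$.
- For $w_a$, condition on $y,u,u'$ and all other masks. By (9), $1-\varrho^2\ge\gamma^2/(1+\tau^2/n_1)\ge1-4\eta^2-\tau^2/n_1$.
- For $\omega_a$, the same argument gives $1-\varrho^2\ge1-\tau^2/n_2$.

So each $\varrho^2$ is at most $5c_0^2$. The sum of $\varrho^2$ over the rows of one cell is at most $4\eta^2n_1+2\tau^2\le(8C_0+2)c_0^2\log d$.

The ratio $\lambda_h$ is a product over rows. Each factor is the density of a standard bivariate normal with correlation $\varrho$, relative to an independent pair. Diagonalizing its covariance shows that the $k$-th moment of this factor under the independent pair is
$$(1-\varrho^2)^{(1-k)/2}\big(1-(k-1)^2\varrho^2\big)^{-1/2}.$$
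For small $c_1$ we have $(k_0+1)^2\varrho^2\le1/2$. For $k=\pm k_0$ the moment is then at most $\exp(3k_0^2\varrho^2)$. Multiplying over rows, and again taking $c_1$ small,
$$\int L^{\chi,0}_{[h-1]}\lambda_h^{\pm k_0}\le d^{\,3(8C_0+2)c_1^2}\le d.$$

Apply Lemma A.2 with $D_0=d^{\epsilon/(4p)}$, for which $dD_0^{1-k_0}=d^{-p}$. Then average over the sign flips, which preserve each $Q_h$. We obtain $2D_0$-bounded patterns $\tilde L^\pm$ with
$$\|\tilde L^\pm-L^\pm\|_1\le8Hd^{-p}.\tag{12}$$

**Step 6: Counting machines.** Draw $\mathbf i$ and $\chi$ uniformly. Each machine independently draws its signs and cells as above, conditioned on $\mathcal G$. The noise is independent of the signs and cells, so (1) still holds. By Step 3, this is a distribution over valid instances.

Suppose a scheme succeeds with probability $2/3$ on every instance. Fix its randomness so that it succeeds with probability at least $2/3$ under this distribution.

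Consider one machine, first without conditioning on $\mathcal G$, and replace its message by a special symbol when $\mathcal G$ fails. This is a function of $(Y,Z)$ with at most $2^{B+1}$ values. By (11) and (12), Lemma A.1 applies to $\tilde L^\pm$ with $\delta=16Hd^{-p}$. We return to $L^\pm$ using (12), the triangle inequality and $\mathrm{Hel}^2\le\|\cdot\|_1$. The average squared Hellinger distance between the two message laws is then
$$O\Big(d^{3\epsilon/4}\Big(\frac{B+\log d}d\Big)^p\Big)=o\big(d^\epsilon(B/d)^p\big),\tag{13}$$
uniformly in $B\ge1$.

Conditioning on $\mathcal G$ deletes the special symbol and rescales the vectors of square-root probabilities to unit length. Nonzero vectors satisfy $\big\|\frac a{\|a\|}-\frac{a'}{\|a'\|}\big\|\le2\|a-a'\|/\|a\|$. By (10), conditioning therefore multiplies (13) by at most $8$.

Given $(\mathbf i,\chi)$, the $M$ messages are independent. Let $\mathrm{TV}_{\mathbf i}$ be the total variation distance between their joint laws for the two values of $\chi$. The two supports differ, so $\mathrm E_{\mathbf i}\mathrm{TV}_{\mathbf i}\ge1/3$. Since $\mathrm{TV}^2\le\mathrm{Hel}^2$, and $\mathrm{Hel}^2$ is subadditive over products,
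$$1/9\le M\cdot o\big(d^\epsilon(B/d)^p\big).$$
This proves the theorem. ∎

### A.2 Proof of Theorem 4.2

Normalize the columns and rescale the coefficients, so that $|\theta_j^{(m)}|\ge\theta_{\min}$ on $\mathcal S$. Take $b=\lfloor B/(A_2\log d)\rfloor$, with $A_2$ large enough that a message fits in $B$ bits. Take $A$ large enough that $b\ge p$. Let $M=\lceil A_3(d/b)^p\log d\rceil$ for a large constant $A_3$. For large $d$, $M\le d^{p+1}$.

**The local step.** With probability at least $1-Mde^{-t^2/2}\ge1-1/d$, every machine has $\|\mathbf X^\top\boldsymbol\xi\|_\infty\le t$. Assume this holds, and put $\boldsymbol\vartheta=\boldsymbol\theta-\hat{\boldsymbol\theta}$. Then
$$\mathbf W=(\mathbf I+\mathbf E)\boldsymbol\vartheta+\mathbf X^\top\boldsymbol\xi.\tag{14}$$
As long as the selected indices lie in $\mathcal S$, so does the support of $\boldsymbol\vartheta$. Hence $\|\mathbf W-\boldsymbol\vartheta\|_\infty\le\|\boldsymbol\vartheta\|_\infty/8+t$. It follows that $\|\boldsymbol\vartheta\|_\infty\le\frac87(\|\mathbf W\|_\infty+t)$, and that $|W_j|\le(\|\mathbf W\|_\infty+8t)/7$ for $j\notin\mathcal S$.

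The last bound is below $\|\mathbf W\|_\infty$ whenever $\|\mathbf W\|_\infty>2t$. In that case the largest entry of $\mathbf W$ is at a new support index, since $\mathbf W$ vanishes on the selected indices. Therefore Step 1 ends with $T_m\subseteq\mathcal S$ and $\|\mathbf W\|_\infty\le2t$.

**Truncation.** Fix $U\supseteq\mathcal S$ with $|U|\le2K$, and fix $j\in U$. The eigenvalues of $\mathbf E_{UU}$ sum to zero, and their squares sum to at most $(2\kappa)^2\le1/16$. Using $x-x^2\le\log(1+x)\le x$ for $|x|\le1/4$, we get
$$\Gamma:=\det(\mathbf I+\mathbf E_{UU})\in[0.9,1].$$
The vector $\boldsymbol\zeta=(\mathbf I+\mathbf E_{UU})^{-1}\mathbf X_U^\top\boldsymbol\xi$ is centered Gaussian, with coordinate variances at most $4/3$. Apply Cramer's rule to (14) on $U$, and expand the numerator in principal minors. This gives
$$\Gamma(\vartheta_j+\zeta_j)=\sum_{V:\ j\in V\subseteq U}\Delta_{V,j}.$$

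For $a\ge1$, at most $(2eK/a)^a$ of these sets have size $a+1$. By Hadamard's inequality, each has $|\Delta_{V,j}|\le2t\sqrt{a+1}\,(\sqrt a\,\mu)^a$. Since $\sqrt{a+1}\le2^{a/2}$ and $2\sqrt2e<0.97\cdot8$,
$$|\Psi_{U,j}-\Gamma(\vartheta_j+\zeta_j)|\le2t\sum_{a\ge q+1}\Big(\frac{0.97\cdot8\kappa}{\sqrt a}\Big)^a\le70t\Big(\frac{8\kappa}{\sqrt{q+1}}\Big)^{q+1}\le\frac{\theta_{\min}}{40}.\tag{15}$$
The last inequality uses $t\le2\sqrt{q+1}\sqrt{2\log d}$ and (7) with $C=5600$.

**Quantization.** For the analysis, define signatures and $\hat W_j$ for all columns, whether sampled or not. A random hyperplane separates two vectors with probability equal to their angle divided by $\pi$. By Hoeffding's inequality, for large $A_1$, with probability at least $1-1/d$ every entry of $\hat{\mathbf E}-\mathbf E$ at every machine is at most $\epsilon_1$ in magnitude.

The quantity $\Psi_{U,j}/t$ is a polynomial with $O(1)$ terms in the bounded entries of $\mathbf E_{UU}$ and $\mathbf W_U/t$. Also, $\theta_{\min}/t$ is a positive constant. So for a small constant $\epsilon_1$, the value $\hat\Psi_{U,j}$ computed from $\hat{\mathbf E},\hat{\mathbf W}$ satisfies
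$$|\hat\Psi_{U,j}-\Psi_{U,j}|\le\theta_{\min}/40.\tag{16}$$

**Separation of the scores.** Given the data and the signatures, the mean of $\hat\sigma_{U,j}$ is
$$\sigma_{U,j}=\frac1M\sum_m\Big(\theta_{\min}^2\mathbb 1\{j\in T_m\}+(\hat\Psi^{(m)}_{U,j})^2\Big).$$
Let $\sigma^\circ_{U,j}$ be the same expression with $\Gamma^{(m)}\vartheta_j^{(m)}$ in place of $\hat\Psi^{(m)}_{U,j}$. It is zero for $j\notin\mathcal S$. For $j\in\mathcal S$ it is at least $(0.9\theta_{\min})^2$, because each machine has either $j\in T_m$ or $\vartheta_j=\theta_j$.

A chi-square tail bound gives $\frac1M\sum_m(\zeta_j^{(m)})^2\le9$, except with probability $e^{-M}$. For large $A_3$, this holds for all pairs $(U,j)$ with probability at least $1-1/d$. By (15), (16) and the Euclidean triangle inequality, for large $d$,
$$\Big|\sqrt{\sigma_{U,j}}-\sqrt{\sigma^\circ_{U,j}}\Big|\le\theta_{\min}/20+3\le\theta_{\min}/10.$$
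Hence $\sigma_{U,j}\le0.01\theta_{\min}^2$ off the support, and $\sigma_{U,j}\ge0.64\theta_{\min}^2$ on it.

**Sampling.** Both $V$ and $V'$ contain $j$, so $|V\cup V'|\le p$. The probability that this union lies in $J_m$ is $\pi_{|V\cup V'|}\ge(b/pd)^p$.

Given the data and signatures, the $M$ summands of $\hat\sigma_{U,j}$ are independent. Each has magnitude $O(t^2(d/b)^p)$ and second moment $O(t^4(d/b)^p)$. By Bernstein's inequality,
$$\Pr\big[|\hat\sigma_{U,j}-\sigma_{U,j}|>0.2\theta_{\min}^2\big]\le2\exp\big(-\Omega(M(b/d)^p)\big).$$
For large $A_3$, the union over all $(U,j)$ has probability at most $1/d$.

Altogether, with probability at least $1-4/d$, we have $\hat S(U)=\mathcal S$ for every $U\supseteq\mathcal S$ with $|U|\le2K$. Then $\mathcal S$ passes the test in Step 6 of the algorithm, and any other $K$-set $S$ fails it at $U=S\cup\mathcal S$. ∎

### A.3 Proof of Theorem 4.3

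For the lower bound, follow Section A.1 with $q=1$, without the random signs, and with $p=2$ in place of $p=3$. The instances are then homogeneous. Every covariance that contains $\chi$ involves two layers, so $L_T^+=L_T^-$ for $|T|\le1$. The rest of the proof is unchanged.

For the upper bound, take $b$ and $M$ as in Section A.2 with $p=2$, and do not normalize the columns. For each $j\in J_m$, machine $m$ sends the index, the signature, $\|\mathbf x_j\|$ to accuracy $\epsilon_1$, and $\langle\mathbf x_j,\mathbf y\rangle$ to accuracy $\epsilon_1\sqrt{\log d}$. With high probability, all these inner products are $O(\sqrt{\log d})$.

The quantization and sampling arguments above now give, with high probability, entrywise estimates of
$$\mathbf R=\frac1M\sum_m\mathbf X^{(m)\top}\mathbf X^{(m)}\qquad\text{and}\qquad\mathbf g=\frac1M\sum_m\mathbf X^{(m)\top}\mathbf y^{(m)},$$
with errors $O(\epsilon_1)$ and $O(\epsilon_1\sqrt{\log d})$, respectively. The entries of $\mathbf g-\mathbf R\boldsymbol\theta$ are centered Gaussians of variance at most $4/M$. Since $M\ge\log d$, they are all $O(1)$ with high probability.

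For $U\supseteq\mathcal S$ with $|U|\le2K$, we have $\mathbf R_{UU}\succeq\frac3{16}\mathbf I$. For small $\epsilon_1$, solving the estimated normal equations on $U$ therefore gives $\boldsymbol\theta_U$ with entrywise error below $\theta_{\min}/4$. The nonzero coefficients have magnitude at least $\theta_{\min}/2$, so thresholding at $\theta_{\min}/4$ yields $\hat S(U)=\mathcal S$. The center concludes as in Step 6 of Algorithm 1. ∎

### A.4 Proof of Lemma A.1

We use the following product-space form of the level inequalities that go back to Kahn et al. (1988). It is proved in Section A.5.

**Lemma A.3.** *Under a law $P$, let $\Xi$ and the cells $Z_{h,i}\sim Q_h$, for $h\in T$ and $i\in[N]$, be independent. Let $F(\Xi,z_T)$ satisfy $|F|\le F_0$, and have mean zero in each $z_h$ when its other arguments are fixed. Write $F_{\mathbf i}$ for its value at the cells $\mathbf i\in[N]^T$. If $k\ge2$ and an event $R$ has $P(R)\ge e^{-k}$, then*
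$$\sum_{\mathbf i\in[N]^T}\mathrm E_P[F_{\mathbf i}\mid R]^2\le e^2k^{|T|}F_0^2.$$

Put $k=B+3H\log N$ and $\rho=D^2k/N$. We may assume $\rho\le1$, since $\mathrm{Hel}^2\le2$. In this section, constants depend only on $H$.

The message partitions the sample space into at most $2^B$ sets $R$. Consider those with $Q(R)<2^{-B}N^{-2H}$. By (8), their total mass under either planted law is at most $D^HN^{-2H}\le N^{-p}$. They contribute at most $2N^{-p}$ to $\mathrm{Hel}^2$.

Every other set satisfies
$$D^{-H}Q(R)\ge e^{-k}.\tag{17}$$
Fix such a set, and put $a^\pm=P_{\mathbf i}^{L^\pm}(R)/Q(R)$. Its contribution to $\mathrm{Hel}^2$ is $Q(R)(\sqrt{a^+}-\sqrt{a^-})^2$.

**The difference $a^+-a^-$ is small.** Take the Hoeffding decomposition
$$L^+-L^-=\sum_{T\subseteq[H]}F_T,\qquad F_T=\sum_{T'\subseteq T}(-1)^{|T\setminus T'|}(L^+_{T'}-L^-_{T'}).$$
The function $F_T$ depends only on $(y,z_T)$, and has mean zero in each $z_h$ with $h\in T$. By (8), $|F_T|\le(2D)^{|T|}$. For $|T|<p$, we also have $\|F_T\|_1\le2^{|T|}\delta$.

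Taking conditional expectations given $R$ under $Q$, write $a^+-a^-=a_{\rm lo}+a_{\rm hi}$. The two parts collect the terms with $|T|<p$ and $|T|\ge p$, respectively. Then
$$\sum_RQ(R)|a_{\rm lo}|\le3^H\delta,\qquad \mathrm E_{\mathbf i}\,a_{\rm hi}^2\le2^H\sum_{|T|\ge p}e^2(4\rho)^{|T|}=O(\rho^p).\tag{18}$$
The second bound follows from Cauchy–Schwarz and Lemma A.3.

**The value $a^+$ is rarely small.** Let $P^{(h)}$ have density $L^+_{[h]}(Y,Z_{1,i_1},\dots,Z_{h,i_h})$ relative to $Q$, so that $P^{(0)}=Q$. Then $a^+=\prod_h\phi_h$, where
$$\phi_h=\frac{P^{(h)}(R)}{P^{(h-1)}(R)}=\mathrm E_{P^{(h-1)}}[\lambda_h\mid R]\ge\frac1D.$$

Fix $i_1,\dots,i_{h-1}$. Under $P^{(h-1)}$, the cells of layer $h$ are independent with law $Q_h$, and independent of everything else. By (17), $P^{(h-1)}(R)\ge e^{-k}$. Lemma A.3 with $F=\lambda_h-1$ gives $\sum_{i_h}(\phi_h-1)^2\le e^2kD^2$. So $\phi_h<1/2$ for at most a fraction $4e^2\rho$ of the choices of $i_h$.

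Since $\phi_h$ depends only on $i_1,\dots,i_h$, the probability that at least $p$ factors are below $1/2$ is at most $\binom Hp(4e^2\rho)^p$. Outside that event, $a^+\ge a_0:=2^{-H}D^{-p}$. Thus
$$\Pr_{\mathbf i}[a^+<a_0]=O(\rho^p).\tag{19}$$

**Combining the bounds.** We claim that
$$(\sqrt{a^+}-\sqrt{a^-})^2\le2|a_{\rm lo}|+4a_{\rm hi}^2/a_0+\mathbb 1\{a^+<a_0\}.$$
The left side is at most both $|a^+-a^-|$ and $(a^+-a^-)^2/a^+$. If $a^+<a_0$, use the first bound and $|a_{\rm hi}|\le1+a_{\rm hi}^2$. If $a^+\ge a_0$, use the first bound when $|a_{\rm hi}|\le|a_{\rm lo}|$, and the second otherwise.

Multiply by $Q(R)$, sum over $R$, and average over $\mathbf i$. By (18) and (19),
$$\mathrm E_{\mathbf i}\mathrm{Hel}^2(\Pi_{\mathbf i}^+,\Pi_{\mathbf i}^-)=O(N^{-p}+\delta+D^p\rho^p),$$
which gives the stated bound. ∎

### A.5 Proofs of technical lemmas

*Proof of Lemma A.2.* Let $\lambda_h'$ be $\lambda_h$ clipped to $[1/D_0,D_0]$. Put $e_h=\int|\lambda_h-\lambda'_h|\,dQ_h$, a function of the earlier variables. Pointwise,
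$$|\lambda_h-\lambda_h'|\le D_0^{1-k_0}(\lambda_h^{k_0}+\lambda_h^{-k_0}),$$
so $\int L_{[h-1]}e_h\le2dD_0^{1-k_0}$.

Where $e_h\le1/2$, set $\tilde\lambda_h=\lambda'_h/\int\lambda'_h\,dQ_h$. The denominator is within $e_h$ of one. Elsewhere set $\tilde\lambda_h=1$. In both cases $\tilde\lambda_h$ is a conditional density with values in $[1/(2D_0),2D_0]$, and $\int|\tilde\lambda_h-\lambda_h|\,dQ_h\le4e_h$.

Let $\tilde L=\prod_h\tilde\lambda_h$. The identity
$$L-\tilde L=\sum_hL_{[h-1]}(\lambda_h-\tilde\lambda_h)\prod_{h'>h}\tilde\lambda_{h'}$$
gives $\|L-\tilde L\|_1\le4\sum_h\int L_{[h-1]}e_h\le8HdD_0^{1-k_0}$. ∎

*Proof of Lemma A.3.* Rio (2009) proved that for $k\ge2$, martingale differences $X_i$ satisfy $\|\sum_iX_i\|_k^2\le(k-1)\sum_i\|X_i\|_k^2$.

Put $c_{\mathbf i}=\mathrm E_P[F_{\mathbf i}\mid R]$ and $\Phi=\sum_{\mathbf i}c_{\mathbf i}F_{\mathbf i}$. Fix $h\in T$, and group the terms of $\Phi$ by the value of $i_h$. The $N$ groups are martingale differences, for the filtration that starts with $\Xi$ and all other layers and then reveals $Z_{h,1},\dots,Z_{h,N}$.

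Apply Rio's inequality, and repeat inside each group for each remaining layer. This gives $\|\Phi\|_k^2\le k^{|T|}F_0^2\|c\|_2^2$. By Hölder's inequality,
$$\|c\|_2^2=\mathrm E_P[\Phi\mid R]\le P(R)^{-1/k}\|\Phi\|_k\le e\,k^{|T|/2}F_0\|c\|_2.$$
Hence $\|c\|_2^2\le e^2k^{|T|}F_0^2$. ∎
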